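# Trading Size for Lipschitz Constant in Transformer Flows, and Why Flow Matching Cannot

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how small the velocity network of an ODE-based generative model can be. Consider a transformer with $J$ nonzero weights that is $\gamma$-Lipschitz in space and is integrated over unit time by $K\le\infty$ Euler steps. Let $\Gamma=K\log(1+\gamma/K)$ be the logarithm of its Grönwall factor. For $d\ge2$, we show that the best worst-case Wasserstein-2 error over distributions on $[0,1]^d$ has exact order $(J\Gamma)^{-1/d}$. This holds at constant or logarithmic depth, provided $\gamma\le JK$ and both $J$ and $\Gamma$ exceed a logarithmic threshold. We then prove that flow matching cannot use this trade-off. At logarithmic depth, exact minimization of its empirical loss has worst-case error at least $J^{-1/d}$ up to logarithms, for every Lipschitz constant and every sampler. Consequently, for $d\ge5$, there is a class of transformers with $\mathcal O(\log n)$ weights on which minimum-distance training attains the minimax rate $n^{-1/d}$, while flow matching cannot beat $(\log n)^{-4/d}$.

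## 1 Introduction

Many generative models produce samples by carrying Gaussian noise along a learned velocity field. One network is evaluated many times along each trajectory, so the map from noise to data can be far more complex than the network itself. Flow matching (Lipman et al., 2023; Liu et al., 2023; Albergo and Vanden-Eijnden, 2023) trains the network by least squares, without simulating these trajectories.

Jiao, Lai, Wang and Yan (2024) gave an end-to-end analysis of flow matching with Lipschitz transformers in a latent space $[0,1]^d$. They prove consistency in Wasserstein-2 distance for an arbitrary latent distribution, using $n$ samples, depth $\mathcal O(\log n)$ and $\widetilde{\mathcal O}(n^{(d+1)/(d+3)})$ weights. Polynomial rates have since been obtained in several settings (Fukumizu et al., 2025; Chakraborty et al., 2026). In the analysis of Jiao et al., the Lipschitz constant $\gamma$ is a cost, because errors are amplified by $e^\gamma$.

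A separate line of work studies which distributions a network can represent. Bailey and Telgarsky (2018) and Perekrestenko et al. (2021) use space-filling zigzags. Yang et al. (2022) obtain Wasserstein error $J^{-1/d}$ with feedforward generators of size $J$. Ruiz-Balet and Zuazua (2023) and Álvarez-López et al. (2024) steer measures with neural ODEs whose weights change in time. Closest to our construction are results on iterating one fixed ReLU network, for functions (Zhang et al., 2023) and for distributions (arXiv:2612.36284). Those results concern discrete recurrences. An ODE sampler is more constrained: it has only $d$ state variables, its exact flow is injective, and its rate of expansion is limited by $\gamma$.

In this paper, we find the optimal trade-off between size, Lipschitz constant and number of steps for the architecture of Jiao et al. (2024). We also show that their training procedure cannot reach it.

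### 1.1 Our main contributions

- **A sharp trade-off** (Theorems 1 and 2). The optimal error is $(J\Gamma)^{-1/d}$, with no logarithmic gap. Thus the Grönwall exponent measures how many bits the sampler can read from one weight. The construction needs no extra coordinates and works already in the plane.
- **A lower bound for exact flow matching** (Theorem 4). Least squares can write only polylogarithmically many bits about the target into each weight. We assume no bound on the magnitude or precision of the weights, and no continuity of the minimizer in the data.
- **An exponential separation between training objectives** (Corollary 5). At logarithmic depth, the minimax rate needs $\widetilde\Omega(n)$ weights under flow matching. It needs only $\mathcal O(\log n)$ weights when the generated distribution is fitted directly.

### 1.2 Organization

Section 2 fixes the model. Section 3 states the trade-off, Section 4 gives the lower bound for flow matching, and Section 5 compares the two. The main proofs are in Appendices A–C.

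## 2 Preliminaries

**Notations.** The constants $c,C>0$ depend only on $d$ and may change from line to line. We write $\|\cdot\|$ for the Euclidean norm, $W_p$ for the Wasserstein-$p$ distance and $\sigma(s)=\max\{s,0\}$. A tilde on $\mathcal O$ or $\Omega$ hides logarithms.

### 2.1 Transformer networks

We use the architecture of Gurevych et al. (2022), as formulated by Jiao et al. (2024). An input in $\mathbb R^{d+1}$ is split into a fixed number of tokens, which receive one-hot positions and an affine embedding. Each block applies
$$Z\mapsto Z+\sum_s W_{O,s}W_{V,s}Z\,[S_s\odot\sigma_H(S_s)],\qquad S_s=(W_{K,s}Z)^\top W_{Q,s}Z,$$
where $\sigma_H$ is the column-wise hardmax. It then applies the token-wise map $z\mapsto z+W_2\sigma(W_1z+b_1)+b_2$. The output is an affine function of the first token.

Fix $T\in[1/2,1]$. A velocity field $v(x,t)$ is obtained by clipping $x$ to $[-R,R]^d$, rescaling $(x,t)$ to the unit cube, and applying a transformer. For $J,B\ge2$, let $\mathcal V=\mathcal V(N,J,\gamma,B,R)$ consist of such fields with at most $N$ blocks and $J$ nonzero weights that satisfy, on $\mathbb R^d\times[0,T]$,
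$$\|v(x,t)-v(x',t)\|\le\gamma\|x-x'\|,\qquad \|v(x,t)-v(x,t')\|\le B|t-t'|,\qquad \|v\|\le B.\tag{1}$$

A *pattern* is an ordered list of $J$ positions allowed to be nonzero. Given a pattern, we write $v_\theta$ for the field with weights $\theta\in\mathbb R^J$. Widths and numbers of heads are free. The proofs of the lower bounds are unchanged if these are prescribed, or if the two Lipschitz conditions are merged as in Jiao et al. (2024). We set
$$H=N^2(N+\log J).$$

### 2.2 Sampling

Let $\pi^v$ be the law obtained from $\mathcal N(0,I_d)$ by $K$ equal Euler steps for $\dot x=v(x,t)$ on $[0,T]$. The value $K=\infty$ denotes the exact flow. The sampling map is $e^\Gamma$-Lipschitz, where
$$\Gamma=K\log(1+\gamma T/K),\qquad\text{and }\Gamma=\gamma T\text{ if }K=\infty.$$
The worst-case error of the class is
$$\mathcal E=\sup_\pi\inf_{v\in\mathcal V}W_2(\pi^v,\pi),$$
with the supremum over all distributions on $[0,1]^d$.

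### 2.3 Flow matching

For $i\le n$, draw independent $x_{1,i}\sim\pi$, $x_{0,i}\sim\mathcal N(0,I_d)$ and $t_i\sim\mathrm{Unif}[0,T]$. Define the design points and labels
$$z_i=(x_i,t_i),\qquad x_i=t_ix_{1,i}+\sqrt{1-t_i^2}\,x_{0,i},\qquad Y_i=x_{1,i}-\frac{t_i\,x_{0,i}}{\sqrt{1-t_i^2}}=\frac{x_{1,i}-t_ix_i}{1-t_i^2}.$$
The estimator of Jiao et al. (2024) is a minimizer over $\mathcal V$ of
$$\widehat{\mathcal L}(v)=\sum_{i=1}^n\|v(z_i)-Y_i\|^2.$$

## 3 Approximation

We begin with what the class can generate.

**Theorem 1.** *For $d\ge2$ there is a constant $C_0$ with the following property. Suppose $\Gamma\ge2$ and*
$$\min\{J,\Gamma\}\ge C_0\log(J\Gamma),\qquad \gamma\le JK.$$
*Choose $R\ge J\Gamma$, $B=C(J\Gamma)^3$, and*
$$N=\begin{cases}\lceil C\rceil&\text{if }\Gamma\le J,\\ \lceil C\log\Gamma\rceil&\text{if }\Gamma>J.\end{cases}$$
*Then $\mathcal E\le C(J\Gamma)^{-1/d}$.*

**Theorem 2.** *For every $d\ge1$ and all values of the parameters,*
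$$\mathcal E\ge c\,\big[J(\Gamma+H+\log B)\big]^{-1/d}.$$

The proofs are given in Appendices A and B. The choices in Theorem 1 satisfy $H+\log B\le C\Gamma$, so the bounds match.

**Corollary 3.** *In the setting of Theorem 1, $\mathcal E\asymp(J\Gamma)^{-1/d}$. For the exact flow, and for every Euler scheme with $K\ge\gamma$, this reads $\mathcal E\asymp(J\gamma)^{-1/d}$.*

**Remark.** A condition $\Gamma\gtrsim\log J$ is necessary. An $e^\Gamma$-Lipschitz image of a Gaussian that approximates two separated atoms leaves mass $ce^{-\Gamma}$ between them, by Gaussian isoperimetry. Hence $\mathcal E\ge ce^{-\Gamma/2}$. This obstruction is known; see Salmona et al. (2022).

**Remark.** Theorem 1 stores about $\Gamma$ bits in each of about $J$ weights. Reading digits from a real weight goes back to Siegelmann and Sontag (1994) and Bartlett et al. (1998). Realizing shifts by flows goes back to Moore (1990), and our decoder is a variant of the multibaker map (Gaspard, 1992). Here decoding, counting and transport share two coordinates, within the optimal Lipschitz budget.

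**Remark.** The covering bound of Jiao et al. (2024) multiplies the precision by the pseudo-dimension, which would lose a factor $N^2\log J$ in front of $\Gamma$. In Theorem 2 the contributions of depth and precision are added.

## 4 Estimation by Flow Matching

A covering argument does not give a lower bound for the exact minimizer of $\widehat{\mathcal L}$ that is free of $\gamma$. Its weights are real numbers that depend on the data, and Theorem 1 shows that their remote digits can determine the generated distribution. The next theorem rules out any benefit from these digits.

In this section the sampler may be any fixed map $v\mapsto\pi^v$ that is Borel in the weights. Let $\theta_0$ be uniform on $[0,1]^J$ and independent of the data. It serves only to break ties.

**Theorem 4.** *Let $d\ge1$ and $n\ge2$. Fix any class $\mathcal V$, any $T\in[1/2,1]$ and any sampler, and put*
$$\varepsilon=c\,\big[J(H+\log n)\big]^{-1/d}.$$
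*There is a target $\pi$ on $[0,1]^d$, with density between $1/2$ and $3/2$, for which both statements below hold with probability at least $3/4$.*

1. *Every minimizer $\hat v$ of $\widehat{\mathcal L}$ whose weights are nearest to $\theta_0$, among the minimizers with its pattern, satisfies $W_2(\pi^{\hat v},\pi)\ge\varepsilon$.*
2. *If $\widehat{\mathcal L}$ has a minimizer in $\mathcal V$, then at least one minimizer satisfies $W_2(\pi^{\hat v},\pi)\ge\varepsilon$.*

The proof is given in Appendix C. The bound does not involve $\gamma$, $B$, $R$, $T$ or $K$. Part 2 limits every guarantee that holds for an arbitrary minimizer, as those of Jiao et al. (2024) do. We do not cover rules that inspect the data again to choose among ties, since such a rule is a second training procedure.

**Remark.** DeVore et al. (1989) proved lower bounds for approximations whose parameters depend continuously on the target, and Yarotsky (2018) showed that discontinuous weights can beat them. Least squares is discontinuous in the data, yet Theorem 4 gives it a lower bound of the same type. The proof combines a Kac–Rice count of critical points (see Azaïs and Wschebor, 2009) with a reduction to $\mathcal O(J)$ design points, in the spirit of sample compression (Littlestone and Warmuth, 1986).

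## 5 End-to-end Comparison

Let $d\ge5$, and let $\pi_n$ be the empirical law of the $x_{1,i}$. Then $\mathbb E W_2(\pi_n,\pi)\le Cn^{-1/d}$ (Fournier and Guillin, 2015), and this rate is minimax (Singh and Póczos, 2018). Let $\tilde v\in\mathcal V$ minimize $W_2(\pi^v,\pi_n)$ to within $1/n$.

**Corollary 5.** *Take $\gamma=K=n$ and $J=\lceil C\log n\rceil$, with $N,B,R$ as in Theorem 1. For large $n$,*
$$\sup_\pi\mathbb E\,W_2(\pi^{\tilde v},\pi)\le Cn^{-1/d}.$$
*On the same class and with the same sampler, flow matching has error at least $c(\log n)^{-4/d}$ in the sense of Theorem 4.*

*Proof.* Here $\Gamma\asymp n$. Apply Theorem 1 to $\pi_n$ and use the triangle inequality. For the lower bound, $N=\mathcal O(\log n)$ gives $J(H+\log n)\le C\log^4n$. ∎

A polynomial gap remains at constant depth. With $J=\gamma=K=\lceil\sqrt n\rceil$, the same proof gives the upper bound $Cn^{-1/d}$ for $\tilde v$ and the lower bound $c(\sqrt n\log n)^{-1/d}$ for flow matching.

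Theorem 4 also limits the estimator of Jiao et al. (2024) in latent space. With their size and depth, its worst-case error is at least
$$\widetilde\Omega\big(n^{-\frac{d+1}{d(d+3)}}\big).$$
No choice of Lipschitz constant, stopping time or numerical solver makes it minimax optimal.

## 6 Conclusion and Future Work

Size and Grönwall exponent are interchangeable resources for an ODE sampler, but flow matching can use only size. Our construction needs weights with about $\Gamma$ bits, so it describes expressive power and is not a practical training method.

Three questions remain. We have not proved a matching upper bound for flow matching. Theorem 1 does not cover $d=1$, where exact flows are monotone. Finally, we do not know whether the condition $J\gtrsim\log\Gamma$ can be removed.

## Appendix A. Construction of the Flow

By rescaling time we may take $T=1$. We use three piecewise linear functions:

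- $\operatorname{tri}(s)=\operatorname{dist}(s,2\mathbb Z)$;
- $\operatorname{fr}(s)=\frac14-\operatorname{dist}(s-\frac14,\mathbb Z)$;
- $\operatorname{rd}(s)=s-\operatorname{fr}(s)$.

If $s=p+\xi$ with $p\in\mathbb Z$ and $|\xi|\le1/4$, then $\operatorname{fr}(s)=\xi$ and $\operatorname{rd}(s)=p$.

### A.1 Elementary moves

A *slot* is an interval $[t_0-w,t_0+w]$, where $t_0$ and $w$ are multiples of $1/K$ if $K<\infty$. In a slot we apply a field
$$w^{-1}\sigma(1-|t-t_0|/w)\,u(x),$$
where $u$ moves one coordinate $s$. Its spatial Lipschitz constant is at most $\operatorname{Lip}(u)/w$. The Euler updates are $x\mapsto x+a_iu(x)$, with $a_i\ge0$, $\sum a_i=1$ and $\max a_i=1/(wK)$.

Two moves can be carried out exactly. If $u$ is constant along the path, that constant is added to $s$. If $u=\alpha(s-s_0)$ along the path, then $s-s_0$ is multiplied by
$$\kappa(\alpha)=\prod_i(1+\alpha a_i),\qquad\text{or }\kappa(\alpha)=e^\alpha\text{ if }K=\infty.$$
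For $\alpha\ge-wK$ the path is monotone, and $\kappa$ increases continuously from $0$ to $\infty$. Concavity of the logarithm gives
$$\kappa(\alpha)\le e^\alpha,\qquad\text{and}\qquad \kappa(\alpha)\ge\Big(1+\frac{\alpha}{wK}\Big)^{wK}\ge1+\alpha\quad\text{for }\alpha\ge0.\tag{2}$$
Thus one slot of a $\gamma$-Lipschitz field can multiply a coordinate by any factor in $[e^{-w\Gamma},e^{w\Gamma}]$.

### A.2 Proof of Theorem 1

• **Step 1: parameters.** We first fix a small constant $c_1$ and then take $C_0$ large. Put
$$b=\max\{1,\lfloor\tfrac18\log_2(1+\gamma/K)\rfloor\},\quad Q=2^{b+4},\quad L=\lfloor c_1\Gamma/b\rfloor,\quad J_0=\lfloor c_1J\rfloor.$$
We have $\Gamma\le\min\{\gamma,12Kb\}$ and $\gamma/K\le J$. Treating $b=1$ and $b\ge2$ separately gives
$$L\le K/16,\qquad Q^4L\le Cc_1\gamma,\qquad Q^2\le C\sqrt J,\tag{3}$$
with $C$ independent of $c_1$. Moreover $bL\asymp\Gamma$, and $K\ge\Gamma/\log(1+J)$ is large. Let $M=m^d$ be the largest $d$-th power with $2M\le J_0bL$. Then $M\asymp J\Gamma$ and $M\ge J_0$.

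We use $4L$ *short* slots with a common $w\in[\frac1{32L},\frac1{16L}]$, and $3d+4$ *long* slots with $w$ comparable to a constant depending only on $d$. Each group has total length at most $1/2$.

• **Step 2: encoding the target.** Consider the curve
$$S(p)=\big(p/M,\operatorname{tri}(p/m),\dots,\operatorname{tri}(p/m^{d-1})\big).$$
It is $C/m$-Lipschitz. Its values at $p=0,\dots,M-1$ form a $C/m$-net of the cube: choosing the base-$m$ digits of $p$ from the top fixes one coordinate after another to within $1/m$. By Lemma 6, there are integers $0\le p_1\le\dots\le p_M<M$ with
$$W_2\Big(\pi,\frac1M\sum_i\delta_{S(p_i)}\Big)\le C/m.\tag{4}$$

Form the binary word $0^{p_1}1\,0^{p_2-p_1}1\cdots0^{p_M-p_{M-1}}1$. Exactly $p_i$ zeros precede its $i$-th one. Pad the word with zeros and cut it into $J_0$ blocks of length $bL$. Let $j(i)$ be the block containing the $i$-th one, and let $r(i)$ be its rank among the ones of that block.

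Let $o_j$ be the number of zeros before block $j$. Split this block into words $a_{j,1},\dots,a_{j,L}$ of length $b$, regarded also as integers, and set
$$\xi_j=\sum_{k=1}^La_{j,k}Q^{-k}\in[0,1/16].$$

• **Step 3: loading.** Put $\delta=Q^{-L}M^{-3}$. Suppose $g$ is $M^{15}$-Lipschitz and does not depend on a coordinate $s$. Three long slots perform the *assignment*
$$s\leftarrow\delta s+g.$$
They multiply $s$ by $\delta M^{-15}$, add $M^{-15}g$, and multiply by $M^{15}$. These factors are available because
$$L\log Q+18\log M\le(4c_1+18/C_0)\Gamma\le w\Gamma.$$

Write $x,y$ for the first two coordinates. Define
$$U=\tfrac12+M\operatorname{tri}(M^6x),\qquad I(x)=U-\operatorname{dist}(U,\mathbb Z)\,\operatorname{clip}_{[-1,1]}\big(M^6\operatorname{fr}(U)\big).$$
For Gaussian $x$, the law of $U$ is within $CM^{-6}$ of uniform on $[\frac12,M+\frac12]$ in total variation, since the Gaussian density has bounded variation. Call an initial point *good* if all its coordinates have modulus at most $M$ and $\operatorname{dist}(U,\frac12\mathbb Z)\ge M^{-6}$. A point is good with probability at least $1-CM^{-6}$. In that case $i=I(x)$ is the integer nearest to $U$.

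Choose piecewise linear functions with $\mathcal O(J_0)$ pieces, and values and slopes bounded by $CM$, such that
$$g_1(i)=r(i)+\frac{j(i)}{8J_0},\qquad g_2(j)=o_j+\xi_j.$$
This is possible for $g_1$ because it is affine on the indices belonging to one block. Perform
$$y\leftarrow\delta y+g_1(I(x)),\qquad\text{then}\qquad x\leftarrow\delta x+g_2\big(\operatorname{rd}(8J_0\operatorname{fr}(y))\big).$$
A good point now has $x=p+\xi$ and $y=r+\zeta$, where
$$p=o_{j(i)},\qquad r=r(i),\qquad|\xi-\xi_{j(i)}|\le Q^{-L}M^{-2},\qquad|\zeta|\le1/4.$$

• **Step 4: decoding.** For a word $a$ of length $b$, let $n(a)$ be its number of ones. Let $e(a,r)$ be its number of zeros that are preceded by fewer than $r$ ones. Put
$$\Delta(a,r)=Qe(a,r)-a,\qquad\text{so that }|\Delta|\le Q^2/16.$$
This depends on $r$ only through $\operatorname{clip}_{[0,b]}(r)$. Extend $n$ and $\Delta$ to real arguments by linear and bilinear interpolation, clipping arguments outside their range. Evaluate them at $a=\operatorname{rd}(Q\operatorname{fr}(x))$ and $r=\operatorname{rd}(y)$.

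Suppose $|\xi|\le1/8$, $|\zeta|\le1/4$ and $|Q\xi-a|\le1/8$ for a word $a$. One *round* consists of four short slots.

1. Move $y$ with $u=\alpha(\operatorname{fr}(y)-\Delta/Q^2)$, where $\kappa(\alpha)=Q^{-3}$. The values $a,r$ stay constant along the path. Afterwards $|\zeta-\Delta/Q^2|\le Q^{-3}$.
2. Move $y$ with $u=-n(a)$, which depends only on $x$.
3. Move $x$ with $u=\operatorname{rd}(Q^2\operatorname{fr}(y))/Q$, which depends only on $y$. This adds the stored value $\Delta/Q=e(a,r)-a/Q$.
4. Move $x$ with $u=\alpha'\operatorname{fr}(x)$, where $\kappa(\alpha')=Q$.

The round preserves $|\zeta|\le1/4$ and has the exact effect
$$(p,r,\xi)\mapsto\big(p+e(a,r),\ r-n(a),\ Q\xi-a\big).$$
After $k\le L$ rounds, $\xi$ is within $M^{-2}\le1/16$ of the $k$-th shifted tail of $\xi_{j(i)}$, and that tail lies in $[0,1/16]$. So the hypotheses hold in every round, and the words of the block are read in order.

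Over $L$ rounds, $p$ increases by the number of zeros before the $r(i)$-th one of the block. It therefore ends at $p_i$.

• **Step 5: output.** For $k=2,\dots,d$, assign $\operatorname{tri}(x/m^{k-1})$ to the $k$-th coordinate. Use the last long slot to divide $x$ by $M$. A good point ends within $C/m$ of $S(p_i)$.

• **Step 6: regularity and error.** Good trajectories stay in $[-J\Gamma,J\Gamma]^d$, and we clip the input of the field to this box. By (2), $|\alpha|\le3\log Q$ and $\alpha'\le Q$. Hence each short slot has $\operatorname{Lip}(u)\le CQ^4$, and (3) makes the field $\gamma$-Lipschitz for small $c_1$.

Since $\gamma\le(1+J)\Gamma$, the speed is at most $CM^2$ and the Lipschitz constant in time is at most $CM^3$. The points that are not good, together with the nonuniformity of $U$, contribute at most $CM^{-2}$ to the squared transport cost. With (4), we obtain
$$W_2(\pi^v,\pi)\le C/m\le C(J\Gamma)^{-1/d}.$$

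• **Step 7: size.** All rounds use the same four functions $u$. The time profile of each is
$$w^{-1}\sigma\big(1-\operatorname{dist}(t-t_0,8w\mathbb Z)/w\big),$$
with $t$ clipped to the decoding interval. So the field is a circuit of constant depth with $\mathcal O(J_0+Q^2)$ wires, plus $\mathcal O(1)$ evaluations of $\operatorname{tri}$ on intervals of length at most $(J\Gamma)^8$.

For an integer $q$ we have $\operatorname{tri}(qs)=\operatorname{tri}(q\operatorname{tri}(s))$, and $\operatorname{tri}(q\,\cdot)$ needs $\mathcal O(q)$ ReLUs on $[0,1]$. If $\Gamma\le J$, compose $\mathcal O(1)$ factors with $q=\lceil\sqrt J\rceil$. Otherwise compose $\mathcal O(\log\Gamma)$ factors with $q=2$. Lemma 7 gives the stated depth and at most $C(c_1J+\sqrt J+\log\Gamma)\le J$ weights. ∎

### A.3 Auxiliary lemmas

**Lemma 6.** *For $d\ge2$, every distribution on $[0,1]^d$ is within $CM^{-1/d}$ in $W_2$ of an average of $M$ point masses.*

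*Proof.* Lift the distribution to $[0,1]$ through a Borel right inverse of a $1/d$-Hölder space-filling curve. Cut the lift into $M$ consecutive parts of equal mass. They lie in intervals of lengths $\ell_i$ with $\sum\ell_i\le1$. Collapsing each part to a point costs at most $CM^{-1}\sum\ell_i^{2/d}\le CM^{-2/d}$, by concavity. ∎

**Lemma 7.** *On a bounded domain, a circuit of affine, ReLU and product gates with $s$ wires and depth $N$ is computed by a transformer with $\mathcal O(s)$ nonzero weights and $\mathcal O(N)$ blocks.*

*Proof.* We follow the multiplication device of Gurevych et al. (2022). Store each gate in its own coordinate of the first token. Skip connections preserve stored values, and feedforward layers compute the affine and ReLU gates.

Give a head the indicator of token 1 as its query, a coordinate $f$ as its value, and $g+A\mathbf 1\{\text{token }j\}$ as its key, where $g$ is a coordinate or zero. For large $A$ it selects token $j$ and writes $f_j(g_j+A)$ into token 1. With $g=0$ it copies inputs from other tokens. The difference of two such heads computes a product. Each head uses $\mathcal O(1)$ weights. ∎

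## Appendix B. Lower Bound for Approximation

### B.1 Decomposition of the weight space

Write $z=(x,t)\in\mathbb R^{d+1}$. The following lemma refines the layerwise partition of Bartlett et al. (1998) so that it serves all inputs at once.

**Lemma 8.** *Up to relabeling of hidden indices, the weight spaces of all patterns split into at most $e^{CJH}$ cells. Each cell $\mathcal C\subset\mathbb R^J$ is a connected component of a sign condition on at most $e^{CH}$ polynomials. It comes with at most $e^{CH}$ polynomials in $(z,\theta)$, called tests, with the following properties for $\theta\in\mathcal C$.*

1. *As $z$ varies, the tests take at most $e^{CH}$ sign vectors, and this set of sign vectors does not depend on $\theta$.*
2. *Each sign vector $\beta$ determines a polynomial map $q_\beta$, with $v_\theta(z)=q_\beta(z,\theta)$ whenever the tests have signs $\beta$.*
3. *Either all $\theta\in\mathcal C$ satisfy (1), or none does.*

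*All these polynomials have degree at most $e^{CN}$.*

*Proof.* A pattern involves at most $2J$ indices of each kind. So there are at most $(CNJ)^{CJ}$ patterns up to relabeling. Fix one.

The computation has at most $2N+1$ stages, counting the clipping. Each stage branches on the signs of at most $CJ$ quantities, namely preactivations or differences of scores. Given the history of earlier signs, these quantities and the output are polynomials in $(z,\theta)$. Their degree is at most $D=e^{CN}$, since a block takes degree $k$ to at most $3k+6$.

For fixed $\theta$, Lemma 9(a) shows that each history has at most $(CJD)^{d+1}$ continuations at the next stage. So at most $e^{CN(N+\log J)}$ histories occur as $z$ varies.

We build the cells stage by stage. Suppose that the set of histories occurring so far is constant on a cell. Add the next branching polynomials of these histories to its tests. Apply Lemma 9(b) to all its tests, add the resulting polynomials in $\theta$ to those defining the cell, and pass to connected components of sign conditions. This makes the next set of histories constant. By Lemma 9(a), it splits the cell into at most $e^{CJN(N+\log J)}$ parts. After the last stage we have properties 1 and 2, the count in property 1 following from Lemma 9(a) in the variable $z$.

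A violation of (1) is witnessed by a pair $(z,z')$. It is detected by the signs of the tests at these points and of at most $e^{CH}$ further polynomials, such as $t-t'$ and
$$\|q_\beta(z,\theta)-q_{\beta'}(z',\theta)\|^2-\gamma^2\|x-x'\|^2.$$
One more refinement, eliminating $(z,z')$, gives property 3. ∎

### B.2 Proof of Theorem 2

Let $\delta=\varepsilon e^{-\Gamma}$ and $r_0=2B\sqrt d/\varepsilon$. Suppose $v,v'\in\mathcal V$ differ by at most $\delta$ for $\|x\|\le r_0+B$. By the discrete or continuous Grönwall inequality, their trajectories from a point with $\|x\|\le r_0$ end within $\varepsilon$ of each other. The remaining points have probability at most $d/r_0^2$, and their trajectories end within $2B$. Hence
$$W_2(\pi^v,\pi^{v'})\le2\varepsilon.$$

We have $\gamma\le2e^\Gamma$. By (1), the required closeness follows if $v$ and $v'$ agree after rounding to multiples of $c\delta$ on a grid of $(Be^\Gamma/\varepsilon)^C$ points.

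Within each cell, apply Lemma 9(a) first to the tests at the grid points. Then apply it to the output polynomials minus the rounding thresholds. The total number of rounded value tables is at most
$$\exp\big(CJ[H+\Gamma+\log(B/\varepsilon)]\big).$$
If $\mathcal E<\varepsilon$, distinct targets from Lemma 10 need distinct tables. Therefore
$$\varepsilon^{-d}\le CJ\big[H+\Gamma+\log(B/\varepsilon)\big].$$
Since $H\ge\log J$, this fails for $\varepsilon=c[J(H+\Gamma+\log B)]^{-1/d}$ with $c$ small. ∎

### B.3 Auxiliary lemmas

**Lemma 9** (see Basu, Pollack and Roy, 2006, Chapters 5 and 7). *Consider $s\ge2$ real polynomials of degree at most $D\ge2$.*

*(a) If they have $k$ variables, their sign conditions have at most $(CsD)^k$ connected components in total, with $C$ absolute.*

*(b) If their variables are $(z,\theta)\in\mathbb R^k\times\mathbb R^J$, there are at most $(sD)^{C_k}$ polynomials in $\theta$, of degree at most $D^{C_k}$, with the following property. On every connected set where these have constant signs, the set of sign vectors taken by the original polynomials as $z$ varies is constant. The constant $C_k$ depends only on $k$.*

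Part (b) is the projection step of cylindrical algebraic decomposition, applied $k$ times.

**Lemma 10.** *For $\varepsilon\le c$ there are at least $e^{c\varepsilon^{-d}}$ distributions on $[0,1]^d$, with densities in $[1/2,3/2]$, at pairwise $W_1$ distance greater than $4\varepsilon$.*

*Proof.* Fix a nonzero Lipschitz function $\varphi$ supported in the unit cube, with mean zero and $|\varphi|\le1$. Use the densities $1+\frac12\sum_j\omega_j\varphi(mx-j)$, where $j\in\{0,\dots,m-1\}^d$ and $\omega_j=\pm1$. The Varshamov–Gilbert bound gives $e^{cm^d}$ sign vectors that pairwise differ in a fixed fraction of places. The 1-Lipschitz test function $\frac cm\sum_j(\omega_j-\omega'_j)\varphi(mx-j)$ shows that their distances are at least $c/m$. Take $m$ a small multiple of $1/\varepsilon$. ∎

## Appendix C. Lower Bound for Flow Matching

The idea is to dominate the law of the trained weights by one measure that does not depend on the target. The mass of this measure bounds the number of targets that the weights can identify.

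### C.1 Proof of Theorem 4

Put $\Lambda=J(H+\log n)$. Throughout, targets have densities in $[1/2,3/2]$.

• **Step 1: charts.** To each cell of Lemma 8 that satisfies (1), we attach two *charts*. The first is the cell itself. The second is its lift $\{(\theta,1/g_0(\theta))\}$, where $g_0$ is the product of the defining polynomials that do not vanish on the cell.

Each chart $\mathcal C\subset\mathbb R^k$, with $k\in\{J,J+1\}$, is relatively open in the zero set of a polynomial $P_0\ge0$ of degree at most $e^{CH}$. For $P_0$ we take the sum of the squares of the vanishing defining polynomials, and add $(\theta_{J+1}g_0-1)^2$ for the lift. A lifted chart is a connected component of this zero set, so it is also closed. For lifted charts, we append an independent uniform coordinate to $\theta_0$.

In each chart, let $\hat\theta$ be the global minimizer of $\widehat{\mathcal L}$ in that chart nearest to $\theta_0$, when there is one. It is almost surely unique, because the distance to any set is differentiable almost everywhere. Every minimizer in part 1 of the theorem is such a point.

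For part 2, note that $\theta\mapsto v_\theta(z)$ is continuous on the cell. Indeed, call a test *nontrivial* if it does not vanish identically in $z$. By Lemma 8(1), this does not depend on $\theta$. At a given $\theta$, continuity holds for the dense set of $z$ where no nontrivial test vanishes, and (1) extends it to all $z$. So the minimizers in a lifted chart form a closed set. If any minimizer exists, then $\hat\theta$ exists in some chart.

It therefore suffices to show that, for some target, all the points $\hat\theta$ generate badly with probability at least $3/4$.

• **Step 2: the labels.** Let $\mathcal G$ be the event that $1-t_i\ge1/(100n)$ and $\|x_i\|^2\le100dn$ for all $i$. It depends only on the design and has probability at least $0.96$.

Condition on a design in $\mathcal G$. The labels are independent and bounded by $Cn^{3/2}$. The conditional density of $x_{1,i}$ is proportional to $\pi$ times a product of one-variable factors, whose logarithms are $Cn^{3/2}$-Lipschitz on $[0,1]$. Hence, with $\rho=Cn^2$, any $s$ label coordinates have conditional density at most $\rho^s$ given the others.

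Comparison with the zero field shows that every minimizer has fitted values smaller than $\rho/2$ in modulus, after enlarging $C$.

• **Step 3: reduction to critical points.** Fix a chart. The *table* of $\theta$ is the list $(\beta_1,\dots,\beta_n)$ of its sign vectors at $z_1,\dots,z_n$. Given the design, at most $e^{C\Lambda}$ tables occur, by Lemma 9(a).

Let $\mathcal I_0$ be the set of $i$ for which a nontrivial test vanishes in $\beta_i$. Almost surely, $|\mathcal I_0|\le J$ for every table. To see this, consider the tuples $(\theta,z_1,\dots,z_{J+1})$ at which every $z_i$ is a zero of a nontrivial test. They form a semialgebraic set of dimension at most
$$J+(J+1)d<(J+1)(d+1).$$
Its projection to the design variables is therefore a null set.

For each table, define
$$F(\theta)=\big(q_{\beta_i}(z_i,\theta)\big)_{i\le n},\qquad P(\theta)=P_0(\theta)+\sum_{i\in\mathcal I_0}\ \sum_{p:\,\beta_i(p)=0}p(z_i,\theta)^2,$$
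where $p$ ranges over the tests. For $\eta,\mu>0$, set
$$\Psi_{\eta,\mu}(\theta)=\|F(\theta)-Y\|^2+\eta\|\theta-\theta_0\|^2+\mu P(\theta).$$
For an open set $O\subset\mathbb R^k$, let $E_{\eta,\mu}(O)$ be the event that, for some table, $\Psi_{\eta,\mu}$ has a critical point in $O$ with $\|F\|_\infty\le\rho/2$.

We claim that $\hat\theta\in O$ implies $E_{\eta,\mu}(O)$ for all small $\eta$ and, given $\eta$, all large $\mu$. Use the table of $\hat\theta$. Take a closed ball around $\hat\theta$, inside $O$, on which $\|F\|_\infty\le\rho/2$. If the ball is small, all zeros of $P$ in it lie in $\mathcal C$ and have this table. On these zeros, $\|F-Y\|^2=\widehat{\mathcal L}$.

As $\eta\to0$, the minimizers of $\Psi_{\eta,0}$ on this compact zero set converge to $\hat\theta$. Indeed, any limit minimizes $\widehat{\mathcal L}$ and is no farther from $\theta_0$ than $\hat\theta$ is. For fixed $\eta$, the minimizers of $\Psi_{\eta,\mu}$ on the ball approach those minimizers as $\mu\to\infty$. They are eventually interior, hence critical. This proves the claim.

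Fatou's lemma, applied twice along fixed sequences, gives
$$\mathbb P_\pi(\mathcal G,\ \hat\theta\in O)\le\liminf_{\eta\to0}\liminf_{\mu\to\infty}\mathbb P_\pi\big(\mathcal G\cap E_{\eta,\mu}(O)\big).\tag{5}$$

• **Step 4: a measure independent of the target.** Up to a constant, $\Psi_{\eta,\mu}=g-\sum_jy_jG_j$ with $g=\eta\|\theta\|^2+\mu P$. The pairs $(G_j,y_j)$ are of three kinds:
$$(2F_j,\ Y_j),\qquad(2\eta\theta_j,\ \theta_{0,j}),\qquad(F_j^2,\ -1),$$
where $j$ runs over scalar coordinates.

At a point with $\|F\|_\infty\le\rho/2$, choose $k$ functions of the first two kinds whose gradients have the largest absolute determinant. This determinant is nonzero because $\eta>0$. By Cramer's rule and the identity $\nabla F_j^2=F_j\nabla(2F_j)$, every $\nabla G_j$ has coordinates at most $\rho$ in this basis. So the point lies in one of the sets $\Theta_I$ of Lemma 11. By Step 2, that lemma applies conditionally on the design.

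Each resulting measure $\nu_{I,I'}$ has mass at most $e^{C\Lambda}$, uniformly in $\eta$ and $\mu$. It depends on at most $3k$ design points: those in $\mathcal I_0$ and those occurring in $I\cup I'$. Its remaining data form a discrete index $\ell$, which records the indices and sign vectors of these points and the sets $\mathcal I_0,I,I'$. There are at most $e^{C\Lambda}$ possible indices.

Write $\nu_\ell^z$ for the measure given by formula (8), which makes sense for every index and every design $z$. Summing over tables gives, for almost every design in $\mathcal G$,
$$\mathbb P_\pi\big(E_{\eta,\mu}(O)\mid z\big)\le e^{C\Lambda}\sum_\ell\nu_\ell^z(O).$$

The joint density of $3k$ design points under $\pi$ is at most $(3/2)^{3k}$ times their density under the uniform target. Taking expectations, we obtain
$$\mathbb P_\pi\big(\mathcal G\cap E_{\eta,\mu}(O)\big)\le\bar\nu_{\eta,\mu}(O),\qquad\bar\nu_{\eta,\mu}=e^{C\Lambda}\sum_\ell\mathbb E_{\rm unif}\,\nu_\ell^z.\tag{6}$$
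The measure $\bar\nu_{\eta,\mu}$ has mass at most $e^{C\Lambda}$ and does not depend on $\pi$.

• **Step 5: counting targets.** Take finitely many targets $\pi_\omega$ and disjoint open sets $A_\omega$. By (5), (6) and superadditivity of the lower limit,
$$\sum_\omega\mathbb P_{\pi_\omega}(\mathcal G,\ \hat\theta\in A_\omega)\le e^{C\Lambda}.\tag{7}$$
This extends to disjoint Borel sets by inner regularity, since disjoint compact sets have disjoint open neighborhoods.

Use the targets of Lemma 10 and the disjoint sets
$$A_\omega=\{\theta\in\mathcal C:W_2(\pi^{v_\theta},\pi_\omega)<\varepsilon\}.$$
Sum (7) over the at most $e^{CJH}$ charts. For $\varepsilon=c\Lambda^{-1/d}$ with $c$ small, the number of targets exceeds five times the resulting bound. So for some $\omega$, the probability that $\mathcal G$ holds and some chart has $\hat\theta\in A_\omega$ is at most $1/5$. Adding $\mathbb P(\mathcal G^c)\le0.04$ completes the proof. ∎

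### C.2 Auxiliary lemma

**Lemma 11.** *Let $g,G_1,\dots,G_s$ be polynomials on $\mathbb R^k$ of degree at most $D$, and let $\rho\ge1$. Fix a set $I$ of $k$ indices. Let $\Theta_I$ be the set where $(\nabla G_j)_{j\in I}$ is a basis in which every $\nabla G_i$ has coordinates of modulus at most $\rho$.*

*Let $y\in[-\rho,\rho]^s$ be random, and suppose $y_I$ has conditional density at most $\rho^k$ given $y_{I^c}$. Then for every Borel set $A$,*
$$\mathbb P\Big(g-\sum_jy_jG_j\text{ has a critical point in }A\cap\Theta_I\Big)\le\sum_{I'\subset I^c,\ |I'|\le k}\nu_{I,I'}(A).$$
*The measure $\nu_{I,I'}$ has mass at most $(Cs\rho D)^{4k}$. It depends only on $s$, $\rho$, $g$ and $(G_j)_{j\in I\cup I'}$.*

*Proof.* Let $U$ be the open set where the matrix $\nabla G_I$, with columns $\nabla G_j$ for $j\in I$, is invertible. For $w\in\mathbb R^{I^c}$, define on $U$
$$\Xi_w=(\nabla G_I)^{-1}\Big(\nabla g-\sum_{i\notin I}w_i\nabla G_i\Big).$$
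Given $y_{I^c}=w$, a point $\theta\in U$ is critical exactly when $\Xi_w(\theta)=y_I$. Every critical point in $A\cap\Theta_I$ therefore lies in
$$A'=A\cap\Theta_I\cap\{\|\Xi_0\|_\infty\le2s\rho^2\}.$$
By the area formula, the conditional probability of the event is at most $\rho^k\int_{A'}|\det D\Xi_w|\,d\theta$.

For fixed $\theta$, the function $h(w)=\det D\Xi_w(\theta)$ is a polynomial of degree at most $k$, because $\Xi_w$ is affine in $w$. It has at most $(s+1)^k$ monomials, and each involves a set $I'$ of at most $k$ variables. Let $\mathbb E_{I'}$ denote the average over $w_{I'}\in[-1,1]^{I'}$, with the other variables set to zero.

The coefficient of such a monomial is at most $36^k\,\mathbb E_{I'}|h|$ in modulus. To see this, expand the restriction of $h$ in products of Legendre polynomials. There are at most $4^k$ terms. Each expansion coefficient is at most $3^k\,\mathbb E_{I'}|h|$, and each product has monomial coefficients at most $3^k$. Hence
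$$\sup_{\|w\|_\infty\le\rho}|h(w)|\le\big(36(s+1)\rho\big)^k\sum_{I'}\mathbb E_{I'}|h|.$$

On $A'$ we have $\|\Xi_w\|_\infty\le3s\rho^2$ whenever $\|w\|_\infty\le1$. The claimed inequality thus holds with
$$\nu_{I,I'}(A)=\big(36(s+1)\rho^2\big)^k\ \mathbb E_{I'}\int_{A\cap U\cap\{\|\Xi_w\|_\infty\le3s\rho^2\}}|\det D\Xi_w|\,d\theta.\tag{8}$$
This expression involves only the stated data.

Finally, the regular preimages of a point under $\Xi_w$ are nondegenerate zeros of $k$ polynomials of degree less than $D$. By Bézout's theorem there are at most $D^k$ of them. The area formula bounds the integral in (8) by $D^k(6s\rho^2)^k$, which gives the mass bound. ∎
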